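\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sech}{sech}

\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}

\title{A Short Proof of the Spectral Asymptotics of the\\ Finite Capacity Processor Shared Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\rule[1ex]{\textwidth}{.5pt}\end{center}
\noindent We study the tridiagonal matrix that governs sojourn times in the $M/M/1$ processor shared queue with capacity $K$ and traffic intensity $\rho$. Zhen and Knessl used formal matched expansions to describe its eigenvalues and eigenvectors of fixed index as $K\to\infty$, for fixed $\rho\ne1$ and for $\rho-1=O(K^{-2/3})$. We prove their formulas, including the correction terms and the constants that connect the spatial scales, without any matching. One Fourier integral, estimated on horizontal lines, gives all the modes of Airy type. The one remaining eigenvalue, present when $\rho>1$, comes from a constant trial vector. The tail of the sojourn time density follows.
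\begin{center}\rule[1ex]{\textwidth}{.5pt}\end{center}

\section{Introduction}

Under processor sharing (PS) a server divides its effort equally among all the customers present. The discipline is a standard model for time-shared computers and for bandwidth sharing, and its main performance measure is the sojourn time of a tagged customer. For the $M/M/1$-PS queue the Laplace transform of this time was found by Coffman, Muntz and Trotter \cite{CMT}. Guillemin and Boyer \cite{GB} later diagonalized the underlying infinite system by means of Pollaczek polynomials (see also \cite{GQ}).

In the finite capacity model an arrival that finds $K$ customers is rejected. Knessl \cite{K90,K93} studied the moments and the distribution of the sojourn time for large $K$. The density is now a finite combination of exponentials $e^{-\nu_jt}$, where the $-\nu_j$ are the eigenvalues of a tridiagonal matrix. Zhen and Knessl \cite{ZK09} expressed its transform through contour integrals and expanded these, without remainder estimates, to obtain $\nu_0$. In \cite{ZK13} they found expansions of every eigenvalue of fixed index and of its eigenvector, in the three cases $\rho<1$, $\rho>1$ and $\rho-1=O(K^{-2/3})$. That derivation is formal. It postulates a series on each of four spatial scales, solves a hierarchy of equations with solvability conditions, and joins the pieces by matching. A second hierarchy is needed for $\nu_0$ when $\rho>1$.

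In this paper we prove the eigenvalue and eigenvector expansions of \cite{ZK13}. The argument has three parts.
\begin{enumerate}
\item We solve the recurrence from the left end, where it involves neither $K$ nor, after symmetrization, $\rho$. The solution is a Fourier integral, and one elementary inequality controls it on every horizontal line that we need. As all scales come from the same function, there is nothing to match.
\item The condition at the right end is then a scalar equation. The intermediate value theorem gives its roots, and a count of sign changes tells which eigenvalues they are.
\item For $\rho>1$ the constant vector is almost an eigenvector. Its Rayleigh quotient gives the three-term expansion of $\nu_0$ in one step.
\end{enumerate}
Apart from standard calculus and basic properties of the Airy function, we quote only the oscillation theorem for tridiagonal matrices.

Several ingredients have been used before. Our integral is a form of the Laplace-type integral for Pollaczek polynomials, which goes back to Novikoff (see \cite[Appendix]{Sz}). Up to a change of variable it is also the integral of \cite{ZK09}, and the local Taylor expansion in Lemma \ref{lem:F}(a) is the counterpart of the formal calculation made there. Uniform Airy expansions of Pollaczek polynomials and approximations to their extreme zeros are given in \cite{BW,HW}; we do not use them. The trial vector argument is of Temple--Kato type \cite{Ka}, and the corresponding eigenvector is found by Darboux's method. What is added here is the common bound (\ref{major}), the identification of the index, and the choice of trial vector, which together make a short complete proof possible.

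Section \ref{sec:2} sets up the eigenvalue problem. Section \ref{sec:3} lists the results, including the tail of the sojourn time density, where two statements of \cite{ZK13} need a correction. The proofs are in section \ref{sec:4}. For numerical comparisons we refer to \cite[Section 5]{ZK13}.

\section{Statement of the problem}\label{sec:2}

Let the service rate be $1$ and the arrival rate $\rho>0$, and write $s=\sqrt\rho$. Let $p_n(t)$ be the sojourn time density of a customer who finds $n$ others, $0\le n\le K-1$. Then $\mathbf p'=\mathbf B\mathbf p$ and $p_n(0)=1/(n+1)$ (see \cite{K93}), where
\begin{equation}\label{B}
(\mathbf B\phi)(n)=\rho\,\phi(n+1)-(1+\rho)\phi(n)+\frac{n}{n+1}\phi(n-1),\qquad \phi(K):=\phi(K-1).
\end{equation}
The matrix $\mathbf B$ is self-adjoint for the weights $\rho^n(n+1)$.

The oscillation theorem \cite[Chapter II]{GK} says that a real tridiagonal matrix with positive off-diagonal entries has real simple eigenvalues, and that the eigenvector of the $(j+1)$st largest has exactly $j$ sign changes, zero entries being ignored. Denote the eigenvalues of $-\mathbf B$ by $\nu_0<\dots<\nu_{K-1}$ and the eigenvectors by $\phi_j$, with $\phi_j(0)=1$. Thus $\phi_j$ has $j$ sign changes.

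The unconditional density is the average of the $p_n(t)$ with weights proportional to $\rho^n$. By orthogonality it equals $p(t)=\sum_jC_je^{-\nu_jt}$, where
\begin{equation}\label{Cj}
C_j=\frac{1-\rho}{1-\rho^K}\,\frac{\mathcal N_j^2}{\mathcal D_j},\qquad
\mathcal N_j=\sum_{n=0}^{K-1}\rho^n\phi_j(n),\qquad
\mathcal D_j=\sum_{n=0}^{K-1}\rho^n(n+1)\phi_j(n)^2,
\end{equation}
and the first factor is read as $1/K$ when $\rho=1$.

Put $\phi(n)=s^{-n}u_n$ and $\nu=1+\rho-2sc$. The equation $\mathbf B\phi=-\nu\phi$ becomes
\begin{equation}\label{rec}
(n+1)u_{n+1}-2c(n+1)u_n+nu_{n-1}=0,\qquad u_0=1.
\end{equation}
We use this to define $u_n$, a polynomial in $c$, for all $n\ge0$. Then $\nu$ is an eigenvalue exactly when
\begin{equation}\label{bc}
u_K=s\,u_{K-1}.
\end{equation}
We record two consequences of (\ref{rec}). First, $U(z)=\sum_{n\ge0}u_nz^n$ satisfies
\begin{equation}\label{gf}
(1-2cz+z^2)U'(z)=(2c-z)U(z),\qquad U(0)=1.
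\end{equation}
Second, summing (\ref{rec}) gives $n(u_n-u_{n-1})=\sum_{m=1}^{n}[1-2(1-c)m]u_{m-1}$, so by induction
\begin{equation}\label{pos}
u_n\ge1\quad\text{whenever}\quad 2(1-c)n\le1.
\end{equation}
In particular there is no sign change if $c\ge1$, and therefore $\nu_1>(1-s)^2$.

\section{Summary of results}\label{sec:3}

Throughout, $K\to\infty$ and the index $j$ is fixed. The zeros of $\Ai$ are $0>r_0>r_1>\cdots$, and they are simple. We use the spatial variables
\[
l=K-n,\qquad S=\frac{K-n}{K^{2/3}},\qquad \xi=\frac nK
\]
and the functions
\[
\psi(\xi)=\sqrt{\xi(1-\xi)}-\sin^{-1}\sqrt{1-\xi},\qquad
\chi(\xi)=\sqrt{\xi(1-\xi)}+\sin^{-1}\sqrt{1-\xi}.
\]

\subsection{The case $\rho<1$}

The formulas below contain a parameter $\gamma$, which will matter only when $\rho\sim1$.

\begin{theorem}\label{th:1}
Fix $\rho<1$ and $j\ge0$, and let $r=r_j$, $\gamma=0$. Then
\begin{equation}\label{nu}
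\nu_j=(1-s)^2+s\Big[\frac1K-\frac{r}{K^{4/3}}+\Big(\frac{8r^2}{15}-\gamma\Big)\frac1{K^{5/3}}\Big]+O(K^{-2}).
\end{equation}
There is a number $k_0$, independent of $n$, with
\begin{equation}\label{k0}
k_0\sim e^{-1/2}K^{-1/6}\exp\Big\{\frac\pi2\sqrt K+\frac\pi4rK^{1/6}\Big\},
\end{equation}
such that the following hold. Uniformly for bounded $S$,
\begin{equation}\label{Sscale}
\begin{gathered}
\rho^{n/2}\phi_j(n)=k_0\big[\Ai(S+r)+K^{-1/3}\Phi^{(1)}(S)+O(K^{-2/3})\big],\\
\Phi^{(1)}(S)=\Big(\frac{3S}{10}+\frac{19r}{30}\Big)\Ai(S+r)+\Big(\frac{S^2}5-\frac{4rS}{15}+\gamma\Big)\Ai'(S+r).
\end{gathered}
\end{equation}
Uniformly for $\xi$ in compact subsets of $(0,1)$,
\begin{equation}\label{xiscale}
\rho^{n/2}\phi_j(n)\sim\frac{k_0K^{-1/12}}{2\sqrt\pi\,[\xi(1-\xi)]^{1/4}}\exp\Big\{\sqrt K\,\psi(\xi)-\frac r2K^{1/6}\chi(\xi)\Big\}.
\end{equation}
For fixed $n$, with the integral taken around a small circle about $0$,
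\begin{equation}\label{nscale}
\rho^{n/2}\phi_j(n)\to\frac{e^{-1}}{2\pi i}\oint\frac{1}{z^{n+1}(1-z)}\exp\Big(\frac1{1-z}\Big)dz.
\end{equation}
For fixed $l$,
\begin{equation}\label{lscale}
\rho^{n/2}\phi_j(n)=k_0K^{-2/3}\Big[\Ai'(r)\Big(l+\frac{s}{1-s}\Big)+O(K^{-1/3})\Big].
\end{equation}
\end{theorem}

In the notation of \cite{ZK13} we have $k_1=k_0/(2\sqrt\pi)$ and $k_2=e^{-1}$, so (\ref{k0}) is the relation obtained there by matching.

\subsection{The case $\rho>1$}

\begin{theorem}\label{th:2}
Fix $\rho>1$. For fixed $j\ge1$, formulas (\ref{nu})--(\ref{lscale}) hold with $r=r_{j-1}$ and $\gamma=0$. With $q_0=1/(\rho-1)$, the smallest eigenvalue is
\begin{equation}\label{nu0}
\nu_0=\frac1{K-q_0}+O(K^{-4})=\frac1K+\frac{q_0}{K^2}+\frac{q_0^2}{K^3}+O(K^{-4}).
\end{equation}
There is a number $k_0^*\sim K^{q_0}(1-1/\rho)^{q_0}/\Gamma(1+q_0)$ such that, uniformly for $\xi$ bounded away from $0$,
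\begin{equation}\label{phi0xi}
\phi_0(n)=k_0^*\,\xi^{q_0}e^{-q_0\xi}\Big[1+\frac{q_0^3}{K}\Big(\frac{\rho^2-\rho+2}{2\xi}-\frac{3\rho-1}2\,\xi+2\rho\log\xi\Big)+O(K^{-2})\Big].
\end{equation}
For fixed $n$,
\begin{equation}\label{phi0n}
\phi_0(n)\to\frac1{2\pi i}\oint z^n(z-1)^{-1-q_0}(z-1/\rho)^{q_0}\,dz,
\end{equation}
where the loop surrounds $[1/\rho,1]$ and the integrand behaves as $z^{n-1}$ at infinity.
\end{theorem}

\subsection{The case $\rho\sim1$}

Let $W=\Ai'/\Ai$. The Airy equation gives
\begin{equation}\label{airyint}
\int_x^\infty\Ai(y)^2dy=\Ai'(x)^2-x\Ai(x)^2,
\end{equation}
so $W'(x)=x-W(x)^2<0$. Hence $W$ decreases from $+\infty$ to $-\infty$ on each interval $(r_j,r_{j-1})$, where $r_{-1}=\infty$. This interval thus contains exactly one root $r_j^*(\eta)$ of
\[
\Ai'(r)+\frac\eta2\Ai(r)=0,
\]
and $\eta^2/4-r_j^*(\eta)>0$.

\begin{theorem}\label{th:3}
Let $\rho=1+\eta K^{-2/3}$ and fix $j\ge0$. Uniformly for bounded $\eta$, formulas (\ref{nu})--(\ref{nscale}) hold with
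\begin{equation}\label{gamma}
r=r_j^*(\eta),\qquad \gamma=\frac{3/10+2\eta r/15}{\eta^2/4-r}.
\end{equation}
In particular,
\[
\nu_j=\frac1K+\Big(\frac{\eta^2}4-r\Big)\frac1{K^{4/3}}+\Big(\frac\eta2+\frac{8r^2}{15}-\gamma\Big)\frac1{K^{5/3}}+O(K^{-2}).
\]
\end{theorem}

Here $\Ai(r)\ne0$, so (\ref{Sscale}) also gives the behavior for fixed $l$.

\subsection{Tail behaviors of the unconditional density}

For each $K$ we have $p(t)\sim C_0e^{-\nu_0t}$ as $t\to\infty$. The next theorem evaluates this tail for large $K$.

\begin{theorem}\label{th:4}
{\rm(a)} For fixed $\rho<1$ and fixed $j$,
\[
C_j\sim\frac{1+s}{1-s}\,\frac{K^{-4/3}}{\Ai'(r_j)^2}\exp\Big\{\frac{1+s}{1-s}-\pi\sqrt K-\frac\pi2r_jK^{1/6}\Big\}.
\]
{\rm(b)} Let $\rho=1+b/\sqrt K$ with $b<0$ fixed, and put $\beta=\tan^{-1}(|b|/2)$. For fixed $j$,
\begin{gather}
\nu_j=\frac{1+b^2/4}{K}-\frac{r_j}{K^{4/3}}+\Big(\frac2b+\frac b2-\frac{b^3}8\Big)\frac1{K^{3/2}}+O(K^{-5/3}),\label{nub}\\
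C_j\sim\frac{4|b|}{b^2+4}\,\frac{K^{-5/6}}{\Ai'(r_j)^2}\exp\Big\{-2\beta\sqrt K+r_jK^{1/6}\Big(\frac{2b}{b^2+4}-\beta\Big)+\frac{2\beta}b-\frac{2b^2+4}{b^2+4}\Big\}.\nonumber
\end{gather}
{\rm(c)} Let $\rho=1+\eta K^{-2/3}$, $a=\eta K^{1/3}$ and $r=r_0^*(\eta)$. Uniformly for bounded $\eta$,
\[
C_0\sim\frac{a}{1-e^{-a}}\,\frac{K^{-4/3}}{(\eta^2/4-r)\Ai(r)^2}\Big(\int_0^\infty e^{-\eta S/2}\Ai(S+r)\,dS\Big)^2,
\]
where the first factor is $1$ at $a=0$.

\noindent{\rm(d)} For fixed $\rho>1$, $p(t)=\nu_0e^{-\nu_0t}[1+O(K^{-2})]$ uniformly for $t\ge0$. In particular $p(t)\sim K^{-1}e^{-t/K}$ for $t=o(K^2)$.
\end{theorem}

Part (c) contains the three cases of fixed $\eta<0$, fixed $a$ and fixed $\eta>0$. We make no claim for ranges of $\rho$ between those listed.

The values of $C_0$ agree with \cite{ZK13}, but two statements made there need a correction. First, the exponent given for case (b) omits the $K^{-3/2}$ term of (\ref{nub}). Second, the condition $t\gg K^{4/3}$ does not make the term $j=0$ dominant in cases (a) and (b). Indeed, $\log(C_1/C_0)$ is then positive and of order $K^{1/6}$, while $\nu_1-\nu_0$ is of order $K^{-4/3}$. The term $j=1$ is therefore the larger one as long as $t=o(K^{3/2})$.

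\section{Derivations}\label{sec:4}

\subsection{The basic integral}

Neither $K$ nor $\rho$ appears in this subsection. Let $c=\cos\theta$ with $0<\theta<\pi/2$, and put
\[
N=\cot^2\theta,\qquad Z(v)=\cos\theta+i\sin\theta\tanh v,\qquad g(v)=e^{-iv\sqrt N}\sech v.
\]
Then $-i\sin\theta\,Z'=Z^2-2cZ+1$ and $-i\sin\theta\,g'=(Z-2c)g$. Hence
\[
-i\sin\theta\,(gZ^n)'=g\big[(n+1)Z^{n+1}-2c(n+1)Z^n+nZ^{n-1}\big],
\]
so the integrals $\int_{\mathbb R}gZ^n\,dv$ satisfy the recurrence (\ref{rec}). Since $\int_{\mathbb R}g\,dv=\pi\sech(\pi\sqrt N/2)$,
\begin{equation}\label{int}
u_n=\frac{\cosh(\pi\sqrt N/2)}{\pi}\int_{\mathbb R}g(v)Z(v)^n\,dv.
\end{equation}
To center this formula at $n=N$, set
\[
h=N^{-1/6},\qquad x_n=h^4(N-n),\qquad k=2e^{-1/2}h\cosh(\pi\sqrt N/2).
\]
Then $u_n=kF(x_n)$, where $F$ is the entire function
\[
F(x)=\frac{\sqrt e}{2\pi h}\int_{\mathbb R}g(v)Z(v)^{N\zeta}\,dv,\qquad \zeta=1-h^2x,
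\]
with the principal branch of the power. At $x=x_n$ we have $\zeta=n/N$.

Let $N\to\infty$. On a fixed strip $-\alpha_0\le\Im v\le0$ with $\alpha_0<\pi/2$, the function $T=\tanh v$ and its derivative are bounded. Expanding $\log Z=\log(1+ih^3T)-\frac12\log(1+h^6)$ gives, for bounded complex $\zeta$,
\begin{equation}\label{integrand}
gZ^{N\zeta}=\sech v\,\exp\Big\{ih^{-3}(\zeta T-v)-\frac\zeta2\sech^2v+O(h^3|T|^3+h^6)\Big\}.
\end{equation}
The integrand is analytic and decays exponentially along the strip, so we may integrate over any line $v=\sigma-i\alpha$ with $0\le\alpha\le\alpha_0$. On this line $|\cosh v|^2=\cos^2\alpha+\sinh^2\sigma\ge\cos^2\alpha\cosh^2\sigma$, and hence
\[
\Re(iT)=\frac{\sin\alpha\cos\alpha}{|\cosh v|^2}\le\tan\alpha\,(1-\tanh^2\sigma).
\]
For $0\le\zeta\le1$ it follows that
\begin{equation}\label{major}
|gZ^{N\zeta}|\le C\sech\sigma\,\exp\big\{h^{-3}(\zeta\tan\alpha-\alpha)-h^{-3}\zeta\tan\alpha\tanh^2\sigma\big\},
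\end{equation}
where $C$ depends only on $\alpha_0$. The three parts of the next lemma correspond to three choices of $\alpha$.

\begin{lemma}\label{lem:F}
Let $N\to\infty$.

\noindent{\rm(a)} Uniformly for bounded complex $x$,
\[
F(x)=\big(1+\tfrac3{10}h^2x\big)\Ai\big(x+\tfrac15h^2x^2\big)+O(h^4).
\]
By Cauchy's estimates this formula may be differentiated in $x$.

\noindent{\rm(b)} For each fixed $M>0$, $F(x)=O(e^{-Mx})$ uniformly for $0\le x\le h^{-2}$.

\noindent{\rm(c)} Uniformly for $\zeta$ in compact subsets of $(0,1)$,
\[
F(x)\sim\frac{N^{-1/12}}{2\sqrt\pi\,[\zeta(1-\zeta)]^{1/4}}\,e^{\sqrt N\psi(\zeta)}.
\]
\end{lemma}

\begin{proof}
Write $Y=|\tanh\sigma|/h$.

(a) Take $\alpha=h$ and $v=hw$, $w=\tau-i$. The exponent in (\ref{integrand}) differs from its value at $x=0$ by $-ixT/h+O(1)=O(1+Y)$. By (\ref{major}) with $\zeta=1$, the integrand is therefore $O(e^{-Y^2/2}\sech\sigma)$. For $|\tau|>h^{-1/5}$ we have $Y\ge\frac12h^{-1/5}$, so this range contributes less than any power of $h$.

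For $|\tau|\le h^{-1/5}$ we insert $T=v-\frac13v^3+\frac2{15}v^5+O(|v|^7)$ and $\sech v=1-\frac12v^2+O(|v|^4)$ in (\ref{integrand}). The terms in $h^2w^2$ cancel, and the integrand becomes
\[
e^{-1/2}e^{-i(w^3/3+xw)}\Big[1+h^2\Big(\frac x2+\frac{ixw^3}3+\frac{2iw^5}{15}\Big)+O(h^4|w|^{10})\Big].
\]
The factor $e^{-i(w^3/3+xw)}$ is $O(e^{-\tau^2/2})$, and its integral over all $\tau$ is $2\pi\Ai(x)$. Multiplication by $-iw$ corresponds to $d/dx$. Thus
\[
F=\Ai+h^2\big(\tfrac12x\Ai+\tfrac13x\Ai'''-\tfrac2{15}\Ai^{(5)}\big)+O(h^4).
\]
Since $\Ai'''=\Ai+x\Ai'$ and $\Ai^{(5)}=4x\Ai+x^2\Ai'$, the coefficient of $h^2$ is $\frac3{10}x\Ai+\frac15x^2\Ai'$, as required.

(b) Take $\alpha=(M+1)h$. Then $h^{-3}(\zeta\tan\alpha-\alpha)=-(M+1)x+O(1)$, and (\ref{major}) gives
\[
F(x)=O\Big(e^{-(M+1)x}\,h^{-1}\int_{\mathbb R}e^{-\zeta Y^2}\sech\sigma\,d\sigma\Big).
\]
If $\zeta\ge\frac12$ the integral is $O(h)$. Otherwise it is at most $\pi$, and $h^{-1}=O(e^x)$ because $x>\frac12h^{-2}$.

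(c) Take $\cos^2\alpha=\zeta$. Then $\zeta\tan\alpha-\alpha=\psi(\zeta)$ and $i(\zeta T-v)=\psi(\zeta)-\sigma^2\tan\alpha+O(|\sigma|^3)$. By (\ref{major}) the range $|\sigma|>N^{-1/5}$ is negligible. On the rest of the line the integrand is
\[
(1+o(1))\,e^{-1/2}\sec\alpha\,\exp\big\{\sqrt N\,[\psi(\zeta)-\sigma^2\tan\alpha]\big\},
\]
and the Gaussian integral gives the result.
\end{proof}

\subsection{The boundary condition}

For given $K$, the quantity $x_K=N^{1/3}-KN^{-2/3}$ increases continuously from $-\infty$ to $\infty$ with $N$. From now on we take $x=x_K$ as the unknown in place of $\nu$, and we write $\kappa=K^{-1/3}$. Let $x$ and $\rho$ stay bounded as $K\to\infty$. From $K/N=1-h^2x$ and $2(1-c)=1/N+O(N^{-2})$ we get
\begin{gather}
h^2=\kappa-\tfrac13\kappa^2x+O(\kappa^3),\qquad \sqrt N=\sqrt K+\tfrac12xK^{1/6}+O(K^{-1/6}),\label{hN}\\
\nu=(1-s)^2+\frac sK\big(1-\kappa x+\tfrac13\kappa^2x^2\big)+O(K^{-2}).\label{nux}
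\end{gather}
Since $x_{K-1}=x+h^4$ and $F''$ is locally bounded, condition (\ref{bc}) reads
\begin{equation}\label{root}
(1-1/s)F(x)+h^4F'(x)+O(h^8)=0.
\end{equation}
The left side is exactly $(u_{K-1}-u_K/s)/k$, so it is real and continuous in $x$. The next two lemmas turn a root of (\ref{root}) into the statements of section \ref{sec:3}.

\begin{lemma}\label{lem:index}
Suppose that roots $x=x(K)$ of (\ref{root}) tend to $r$, where $\rho$ may depend on $K$. Let $J$ be the number of zeros of $\Ai$ in $(r,\infty)$. For large $K$ the corresponding eigenvalue is $\nu_J$ if $\Ai(r)\ne0$ or $\rho<1$, and it is $\nu_{J+1}$ if $\Ai(r)=0$ and $\rho>1$.
\end{lemma}

\begin{proof}
We count the sign changes of $u_0,\dots,u_{K-1}$. As $2(1-c)\le\theta^2\le1/N$, (\ref{pos}) shows that $u_n>0$ whenever $x_n\ge0$. The remaining points $x_n$ fill $(x,0)$ with mesh $h^4\to0$, and $F\to\Ai$, $F'\to\Ai'$ locally uniformly. So each of the $J$ zeros produces exactly one sign change. Any other sign change must occur near $r$, and this requires $\Ai(r)=0$.

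In that case let $\epsilon$ be the sign of $\Ai'(r)$. While $x_n$ stays in a small fixed neighborhood of $r$, the sequence $\epsilon u_K,\epsilon u_{K-1},\dots$ is strictly increasing, and it is positive when $x_n$ leaves the neighborhood. By (\ref{bc}),
\[
(1-s)\,\epsilon u_{K-1}=\epsilon(u_{K-1}-u_K)>0.
\]
There is thus no further sign change if $s<1$, and exactly one if $s>1$.
\end{proof}

\begin{lemma}\label{lem:subst}
Let $\rho$, $r$ and $\gamma$ be bounded, and suppose that (\ref{root}) has a root
\begin{equation}\label{xroot}
x=r+\kappa\big(\gamma-\tfrac15r^2\big)+O(\kappa^2).
\end{equation}
Then the corresponding eigenvalue and eigenvector satisfy (\ref{nu})--(\ref{nscale}), with $k_0=k(1-\frac13\kappa r)$.
\end{lemma}

\begin{proof}
Formula (\ref{nu}) follows from (\ref{nux}), and (\ref{k0}) from (\ref{hN}). For bounded $S$ we have $x_n=x+S(1-\frac23\kappa r)+O(\kappa^2)$. Hence
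\[
x_n+\tfrac15h^2x_n^2=S+r+\kappa\big(\tfrac15S^2-\tfrac4{15}rS+\gamma\big)+O(\kappa^2),
\]
and Lemma \ref{lem:F}(a) gives (\ref{Sscale}).

Next, $\psi'(\xi)=\sqrt{(1-\xi)/\xi}$. The function $\lambda\mapsto\lambda\psi(n/\lambda^2)$ therefore has derivative $\psi(\xi)-2\xi\psi'(\xi)=-\chi(\xi)$ at $\lambda=\sqrt K$, and its second derivative is $O(K^{-1/2})$ nearby. By (\ref{hN}),
\[
\sqrt N\,\psi(n/N)=\sqrt K\,\psi(\xi)-\tfrac12rK^{1/6}\chi(\xi)+O(K^{-1/6}),
\]
so Lemma \ref{lem:F}(c) gives (\ref{xiscale}).

Finally $c\to1$, and for $c=1$ the solution of (\ref{gf}) is $(1-z)^{-1}e^{z/(1-z)}$. This gives (\ref{nscale}).
\end{proof}

\subsection{The case $\rho<1$}\label{sec:4.3}

The argument applies to any fixed $\rho\ne1$. Divide (\ref{root}) by $(1-1/s)(1+\frac3{10}h^2x)$. By Lemma \ref{lem:F}(a) it becomes
\[
\Ai\big(x+\tfrac15\kappa x^2\big)+O(\kappa^2)=0.
\]
Let $r$ be a zero of $\Ai$. As $r$ is simple, the left side has opposite signs at $x=r-\frac15\kappa r^2\pm C\kappa^2$ when $C$ is a large constant. So there is a root (\ref{xroot}) with $\gamma=0$. Lemma \ref{lem:index} gives its index, and Lemma \ref{lem:subst} gives (\ref{nu})--(\ref{nscale}).

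For fixed $l$, the mean value theorem yields $u_{K-l}-u_K=k\,l\,h^4[\Ai'(r)+O(\kappa)]$. By (\ref{bc}), $u_K=\frac s{1-s}(u_{K-1}-u_K)$. These two relations give (\ref{lscale}). We have proved Theorem \ref{th:1}, and also Theorem \ref{th:2} for $j\ge1$.

\subsection{The case $\rho>1$}

Only $j=0$ remains. We use the inner product whose weights are proportional to $\rho^n(n+1)$ and sum to $1$. Let $\mathbf 1$ be the constant vector, and let $\mu_j$ be the squared length of its projection on $\phi_j$, so that $\sum_j\mu_j=1$. By (\ref{B}), the vector $V=-\mathbf B\mathbf 1$ has entries $1/(n+1)$. Hence
\[
R:=\sum_j\mu_j\nu_j=\langle V,\mathbf 1\rangle=\frac{\sum_{n<K}\rho^n}{\sum_{n<K}\rho^n(n+1)}=\Big(K-q_0+\frac K{\rho^K-1}\Big)^{-1}.
\]
The point $n=K-l$ has weight at most $\rho^{1-l}$. Also $0\le V(n)-1/K\le l^2/K^2$, because $(n+1)l\ge K$. Therefore
\[
\sum_j\mu_j(\nu_j-1/K)^2=\|V-K^{-1}\mathbf 1\|^2=O(K^{-4}).
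\]
Since $\nu_j>(s-1)^2$ for all $j\ge1$, it follows that
\[
\sum_{j\ge1}\mu_j(1+\nu_j+\nu_j^2)=O(K^{-4}).
\]
Thus $\mu_0=1+O(K^{-4})$ and $\nu_0=R+O(K^{-4})$, which is (\ref{nu0}). The same estimate proves Theorem \ref{th:4}(d), since
\[
p(t)=R^{-1}\langle V,e^{t\mathbf B}V\rangle=R^{-1}\sum_j\mu_j\nu_j^2e^{-\nu_jt}=\big[\nu_0+O(K^{-3})\big]e^{-\nu_0t}.
\]

For the eigenvector, let $z_+>z_-$ be the roots of $\rho z+1/z=1+\rho-\nu_0$, which tend to $1$ and $1/\rho$. Put $\omega=z_-/z_+=1/(\rho z_+^2)$ and $q=\omega/(1-\omega)$. Solving (\ref{gf}) gives
\begin{equation}\label{gf0}
\sum_{n\ge0}s^{-n}u_nz^n=(1-z_+z)^{-1-q}(1-z_-z)^q.
\end{equation}
Letting $K\to\infty$ and replacing $z$ by $1/z$ in Cauchy's formula, we obtain (\ref{phi0n}).

Multiplying the two binomial series in (\ref{gf0}) gives
\[
\phi_0(n)=z_+^n\sum_{m=0}^n\binom qm(-\omega)^m\binom{n-m+q}{n-m}.
\]
Uniformly for $0\le m\le n$, the last coefficient equals
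\[
\frac{n^q}{\Gamma(1+q)}\Big[1+\frac{q(q+1)/2-qm}{n}+O\Big(\frac{1+m^2}{n^2}\Big)\Big].
\]
This is Stirling's formula when $m\le n/2$, and for larger $m$ it only says that the coefficient is $O(n^q)$. The numbers $\binom qm(-\omega)^m$ decay geometrically, with sum $(1-\omega)^q$ and first moment $-q^2(1-\omega)^q$. Hence
\[
\phi_0(n)=\frac{K^q(1-\omega)^q}{\Gamma(1+q)}\,\xi^qz_+^n\Big[1+\frac{q(q+1)/2+q^3}{n}+O(n^{-2})\Big].
\]
We take the first factor as $k_0^*$. From (\ref{nu0}) and the equation for $z_+$,
\[
\log z_+=-\frac{q_0}K-\frac{(3\rho-1)q_0^3}{2K^2}+O(K^{-3}),\qquad q=q_0+\frac{2\rho q_0^3}K+O(K^{-2}).
\]
Substitution yields (\ref{phi0xi}) and completes the proof of Theorem \ref{th:2}.

\subsection{The case $\rho\sim1$}

Let $x$ lie near $r=r_j^*(\eta)$, where $\Ai$ does not vanish, and put $y=x+\frac15\kappa x^2$. Lemma \ref{lem:F}(a) and (\ref{hN}) give
\[
\frac{F'(x)}{F(x)}=\big(1+\tfrac25\kappa x\big)W(y)+\tfrac3{10}\kappa+O(\kappa^2),\qquad
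\frac{1-1/s}{h^4}=\frac\eta2\big(1+\tfrac23\kappa x\big)+O(\kappa^2).
\]
After division by $h^4(1+\frac25\kappa x)F(x)$, equation (\ref{root}) becomes
\[
W(y)+\frac\eta2+\kappa\Big(\frac3{10}+\frac{2\eta x}{15}\Big)+O(\kappa^2)=0.
\]
Now $W(r)=-\eta/2$ and $W'(r)=r-\eta^2/4<0$. With $\gamma$ as in (\ref{gamma}), the left side therefore has opposite signs at $y=r+\kappa\gamma\pm C\kappa^2$ for large $C$. This gives a root (\ref{xroot}), uniformly for bounded $\eta$.

Since $r_j<r<r_{j-1}$, Lemma \ref{lem:index} shows that this root has index $j$. (If $\eta$ varies with $K$, apply the lemma along subsequences on which $\eta$ converges.) Theorem \ref{th:3} now follows from Lemma \ref{lem:subst}.

\subsection{Tail behaviors of the unconditional density}

It remains to prove parts (a)--(c) of Theorem \ref{th:4}. Consider a root $x=r+o(1)$ of (\ref{root}) with $r$ bounded. By Lemma \ref{lem:F}(a), $u_n/k=\Ai(S+r)+o(1)$ for bounded $S$. By Lemma \ref{lem:F}(a) and (b), $u_n/k=O(e^{-MS})$ for all $0\le n<K$ and every fixed $M$. Dominated convergence of Riemann sums then gives
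\begin{equation}\label{D}
\mathcal D_j=\sum_{n<K}(n+1)u_n^2\sim k^2K^{5/3}\big[\Ai'(r)^2-r\Ai(r)^2\big],
\end{equation}
where we used (\ref{airyint}).

In case (c) the same argument gives
\[
\mathcal N_0=\sum_{n<K}s^nu_n\sim k\,s^KK^{2/3}\int_0^\infty e^{-\eta S/2}\Ai(S+r)\,dS,
\]
the integral being positive because $r>r_0$. Moreover $K\log\rho=a+o(1)$, and the function $a/(1-e^{-a})$ has bounded logarithmic derivative. So $K(\rho-1)/(1-\rho^{-K})\sim a/(1-e^{-a})$, and (c) follows from (\ref{Cj}).

When $s<1$, the sum $\mathcal N_j$ is essentially a value of the generating function. Indeed $|Z|\le1$ on the real line, so (\ref{int}) gives $|u_n|\le\cosh(\pi\sqrt N/2)$ for every $n$, and
\begin{equation}\label{NU}
\mathcal N_j=U(s)+O\Big(\frac{kK^{1/6}s^K}{1-s}\Big).
\end{equation}
In case (a) the error tends to $0$, and $U(s)\to(1-s)^{-1}e^{s/(1-s)}$ by (\ref{gf}). Together with (\ref{Cj}), (\ref{k0}) and (\ref{D}), this proves (a).

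In case (b) we have $h^4/(1-1/s)=\frac2bK^{-1/6}+O(K^{-1/2})$, so (\ref{root}) becomes $\Ai(x+\frac2bK^{-1/6})+O(\kappa)=0$. As in subsection \ref{sec:4.3} there is a root $x=r_j-\frac2bK^{-1/6}+O(\kappa)$, and it has index $j$ by Lemma \ref{lem:index}. Now (\ref{nux}) gives (\ref{nub}), and (\ref{hN}) gives
\[
d:=\sqrt N-\sqrt K=\tfrac12r_jK^{1/6}-1/b+O(K^{-1/6}).
\]
Integrating (\ref{gf}) from $0$ to $s$, we find
\[
U(s)=\nu_j^{-1/2}\exp\Big\{\sqrt N\Big[\frac\pi2-\theta-\tan^{-1}\big(\sqrt N-s\sqrt{N+1}\big)\Big]\Big\}.
\]
Here $\theta\sqrt N\to1$ and
\[
\sqrt N-s\sqrt{N+1}=\frac{|b|}2+\frac{b^2-4-4bd}{8\sqrt K}+O(K^{-5/6}).
\]
Expanding the inverse tangent to first order about $|b|/2$ yields
\[
\frac{U(s)}k\sim\frac{2K^{2/3}}{\sqrt{b^2+4}}\exp\Big\{-\beta\sqrt K+d\Big(\frac{2b}{b^2+4}-\beta\Big)-\frac{b^2}{b^2+4}\Big\}.
\]
The error in (\ref{NU}) is $O(kK^{2/3}e^{-|b|\sqrt K/2})$, which is negligible because $\beta<|b|/2$. Finally $(1-\rho)/(1-\rho^K)\sim|b|/\sqrt K$, so (\ref{Cj}) and (\ref{D}) give (b). This completes the proof of Theorem \ref{th:4}.

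\end{document}
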